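\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks[2]

\begin{document}

\title{Nonparametric Multiple Change Point Detection\\ for Linear Processes: The Exact Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
This article determines when the number of change points can be estimated consistently in a time series made of stationary linear processes. There is a fixed number of segments, with lengths proportional to the sample size $N$. In each segment the filter belongs to $\ell^p$, $0<p\le2$, and the independent and identically distributed innovations have a finite moment of order $r\ge p$ and are centered if they have a mean. We prove that a consistent estimator exists for this class if and only if $r>p$. When $r>p$, one penalized segmentation, which uses neither $p$ nor $r$, finds the number of change points and locates them with errors bounded in probability. It covers long memory, non-invertible filters and infinite variance. When $r=p$, no method can decide between zero and one change point, even if the innovations are common to both segments and any change is known to alter the normalized spectral density. In particular, every test that is consistent against such changes is inconsistent for some stationary, uncorrelated linear process with finite variance. For $p\le1$, $r>p$ and bounded norms, we also show that the smallest detectable change in law, away from the ends of the sample, has order $N^{-\min(1/2,\,1-p/r)}$ in a characteristic function distance.

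\section{Introduction}

Long records in engineering, economics and medicine are seldom stationary, and a common remedy is to cut them into stationary pieces. The analyst must then decide how many pieces there are. This is delicate, because a stationary series can itself behave differently over different long stretches. We ask how much must be assumed for the decision to be possible.

Suppose that $X_1,\ldots,X_N$ consists of $K+1$ stationary segments. Davis, Lee and Rodriguez-Yam (2006) fitted an autoregression to each segment, and Lavielle and Lude\~na (2000) used a parametric Whittle likelihood. Preuss, Puchstein and Dette (2015) and Casini and Perron (2021) compared local periodograms. Mosaferi, Safikhani and Bai (2025) located one spectral change at the optimal rate under sub-Weibull tails and geometric mixing. McGonigle and Cho (2025) compared joint characteristic functions. These works either fit a parametric family or prescribe how fast the dependence decays.

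Guan and Chen (2019) proposed to assume only that each segment is a linear process $\sum_ja_j\xi_{t-j}$, possibly non-invertible, and that neighboring segments have different normalized spectral densities. Their Theorem 2 states that a BIC criterion estimates $K$ consistently. It asks for absolutely summable coefficients, positive Lipschitz spectra and, once their conditions A1 and A5 are combined, at least $56$ moments. Their location estimates worked well in simulations with $t(4)$ innovations, which raises the question of what is really needed. Something is needed. Ryabko (2010) proved that no test can consistently decide whether two samples come from the same stationary ergodic process, and for this reason Khaleghi and Ryabko (2016) took $K$ as known when locating changes in ergodic series. Ryabko's theorem does not say what happens within the linear processes.

We give the exact answer, for fixed $K$, segment lengths proportional to $N$, and innovations that are centered when they have a mean. If $\sum_j|a_j|^p<\infty$ with $0<p\le2$, the usual condition for the process to exist is $E|\xi|^p<\infty$. Under this condition alone, $K$ cannot be estimated consistently. Under $E\Psi(|\xi|)<\infty$, for a given function $\Psi(x)\ge x^p$ of doubling growth, it can be if and only if
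\begin{equation}\label{threshold}
\Psi(x)/x^p\longrightarrow\infty\qquad\text{as }x\to\infty .
\end{equation}
Thus, for the absolutely summable filters of Guan and Chen, any moment of order above one suffices and the first moment does not. For square summable filters, any moment of order above two suffices, however long the memory, and finite variance does not. The last failure occurs for a process whose spectral density is constant. We also obtain the minimax detection rate when $p\le1$, which shows how the problem becomes harder as the threshold is approached.

Our estimator is a kernel segmentation in the sense of Arlot, Celisse and Harchaoui (2019), and the passage from a bound on partial sums to consistency follows the lines of Lavielle and Moulines (2000) and Garreau and Arlot (2018). The new point is that, above the threshold, the unknown rate of convergence of the ergodic averages can be bounded in terms of an observable quantity, the largest normalized periodogram ordinate. The impossibility proof uses two earlier ideas: the induction of Ryabko (2010), which misleads a given test infinitely often, and the discovery of Bickel and B\"uhlmann (1996, 1997) that rare large innovations let moving averages approximate Poisson sums of other processes. These ideas produce only a linear process plus an independent disturbance, which in general lies outside the model, so that a test is free to accept it. We overcome this with an exact decomposition of certain non-Gaussian moving averages into independent noise and a small independent remainder (Lemma \ref{decomp}). An all-pass construction then keeps the spectrum flat when $p=2$ (Lemma \ref{shot}).

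Section 2 introduces the model and the estimator. Section 3 states the theorems, Section 4 describes the computation, and Section 5 concludes. All proofs are in the Appendix.

\section{Model and Methodology}

Fix $K\ge0$ and $0=\kappa_0<\kappa_1<\cdots<\kappa_{K+1}=1$, and put $\tau_k=\lfloor\kappa_kN\rfloor$. We observe
\begin{equation}\label{model}
X_t=X^{(k)}_t=\sum_{j=-\infty}^{\infty}a^{(k)}_j\xi^{(k)}_{t-j},\qquad \tau_{k-1}<t\le\tau_k,\quad k=1,\ldots,K+1 .
\end{equation}
Each sequence $(\xi^{(k)}_t)_{t\in\mathbb Z}$ is independent and identically distributed (i.i.d.). Different sequences may depend on each other in any way. In the model of Guan and Chen (2019) they are all equal. For a filter $a$ we write $\|a\|_p^p=\sum_j|a_j|^p$ and $\tilde a(\lambda)=\sum_ja_je^{ij\lambda}$. Its normalized spectral density is $|\tilde a|^2/\int_{-\pi}^{\pi}|\tilde a|^2$.

Since $X_t$ may have no variance, we work with bounded functions of the data. Let $\Lambda$ be the law of a sequence $u=(u_0,\ldots,u_{d-1},0,0,\ldots)$, where the length $d\ge1$ has probability $2^{-d}$ and the first $d$ entries are independent $N(0,1)$. Set $X_t=0$ for $t\le0$, and define
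\[
\Phi_t(u)=\exp\Big(i\sum_{l\ge0}u_lX_{t-l}\Big).
\]
This is a unit vector in $L^2(\Lambda)$, whose norm is denoted by $\|\cdot\|$. Define $\Phi^{(k)}_t$ in the same way from the stationary process $X^{(k)}$, and let $m_k=E\Phi^{(k)}_t$. Characteristic functions are continuous, so $m_k=m_{k'}$ if and only if $X^{(k)}$ and $X^{(k')}$ have the same law.

For $0=t_0<t_1<\cdots<t_{L+1}=N$, the objective function is
\[
R(t_1,\ldots,t_L)=\sum_{k=1}^{L+1}\frac1{t_k-t_{k-1}}\Big\|\sum_{t_{k-1}<t\le t_k}\Phi_t\Big\|^2 .
\]
The estimates $\hat K$ and $\hat\tau_1<\cdots<\hat\tau_{\hat K}$ minimize $-R(t_1,\ldots,t_L)+LC_N$ over all $L\ge0$ and all partitions. No upper bound on $L$ and no minimal segment length are imposed. The penalty is
\begin{equation}\label{penalty}
C_N=N\big(g_N^{1/7}+\rho_N\big),\qquad
g_N=\max_{1\le n\le N}\ \sup_{\lambda}\ \frac{\big|\sum_{t=1}^nX_te^{-it\lambda}\big|^2}{N\sum_{t=1}^NX_t^2},
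\end{equation}
with $0/0=0$ and a deterministic sequence $\rho_N$ given in Theorem \ref{positive}. The statistic $g_N$ is a sequential version of the periodicity statistic of Fisher (1929). It raises the penalty when power is concentrated in a narrow band, as it is under long memory.

\section{Asymptotic Theory}

Fix $0<p\le2$ and a nondecreasing function $\Psi$ on $[0,\infty)$ with
\[
\Psi(x)\ge\max(1,x^p),\qquad \sup_{x\ge0}\Psi(2x)/\Psi(x)<\infty .
\]
Examples are $1+x^r$ with $r\ge p$, and $1+x^p\log(e+x)$. Let $\mathcal M(p,\Psi)$ be the class of models \eqref{model} that satisfy the following assumptions.
\begin{itemize}
\item[A1:] Each $\xi^{(k)}_0$ is non-degenerate, $E\Psi(|\xi^{(k)}_0|)<\infty$, and $E\xi^{(k)}_0=0$ if $E|\xi^{(k)}_0|<\infty$.
\item[A2:] $0<\|a^{(k)}\|_p<\infty$ for each $k$.
\item[A3:] For $1\le k\le K$, the processes $X^{(k)}$ and $X^{(k+1)}$ have different laws.
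\end{itemize}
Let $\mathcal M_0(p,\Psi)$ be the subclass in which the innovations are common to all segments and neighboring normalized spectral densities differ. An estimator of $K$ is consistent on a class if it equals $K$ with probability tending to one under each fixed model in the class.

\begin{theorem}\label{main}
A consistent estimator of $K$ on $\mathcal M(p,\Psi)$ exists if and only if \eqref{threshold} holds. The same is true for $\mathcal M_0(p,\Psi)$.
\end{theorem}

The next two theorems give the two directions in a stronger form.

\begin{theorem}\label{positive}
Assume \eqref{threshold}, and take $\rho_N=1/\log N+\sup_{x\ge N^{1/10}}\{x^p/\Psi(x)\}^{1/4}$. Under every model in $\mathcal M(p,\Psi)$,
\[
P(\hat K=K)\to1,\qquad \hat\tau_k-\tau_k=O_p(1),\quad k=1,\ldots,K .
\]
With the single choice $\rho_N=1/\log N$, the same conclusions hold on $\mathcal M(p,1+x^r)$ for all $0<p\le2$ and all $r>p$.
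\end{theorem}

Call a filter \emph{regular} if $a_j$ decays geometrically as $|j|\to\infty$ and $\tilde a$ has no zero. A \emph{regular one-change model} has $K=1$, common symmetric non-degenerate innovations with a finite exponential moment, and two regular filters with different normalized spectral densities. Such models belong to every $\mathcal M_0(p,\Psi)$, and they meet all the conditions that Guan and Chen (2019) place on the data.

\begin{theorem}\label{negative}
Suppose that \eqref{threshold} fails. Let $E_N\subset\mathbb R^N$ be Borel rejection regions whose probability tends to one under every regular one-change model. Then there is a stationary linear process satisfying A1 and A2 for which
\[
\limsup_{N\to\infty}P\{(X_1,\ldots,X_N)\in E_N\}\ge\frac1{2e}.
\]
The process can be chosen causal if $p<2$, causal and invertible if $p\le1$, and uncorrelated if $p=2$.
\end{theorem}

For $p=2$ the proof uses only alternatives whose spectral densities are proportional to $|1\pm\theta e^{i\lambda}|^2$ with $\theta$ small. Requiring the spectra to be positive and smooth therefore does not restore consistency.

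The position of the threshold has a simple explanation. Suppose that an innovation of size $S$ has probability $1/n$ and passes through $n$ coefficients of size $\varepsilon/S$. It then causes a long disturbance of amplitude $\varepsilon$, present a fixed fraction of the time. It adds about $\Psi(S)/n$ to the moment and $n\varepsilon^p/S^p$ to $\|a\|_p^p$. The product of these costs is $\varepsilon^p\Psi(S)/S^p$, which can stay small as $S$ grows only when \eqref{threshold} fails.

The same threshold governs the two-sample problem of Ryabko (2010) for linear processes.

\begin{corollary}\label{two}
Consider two independent samples of size $n$ from stationary linear processes satisfying A1 and A2. A test of equality of their laws whose error probability tends to zero for every such pair exists if and only if \eqref{threshold} holds.
\end{corollary}

Our last theorem measures the difficulty above the threshold. For the effect of heavy tails on testing a mean change in independent data, see Li, Chen, Wang and Yu (2023). Here and below, $Z$ denotes a standard normal variable.

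\begin{theorem}\label{rate}
Let $0<p\le1$, $r>p$ and $B>E|Z|^r$. Consider the models in $\mathcal M(p,1+x^r)$ with $K\le1$, $\|a^{(k)}\|_p^p\le2$, $E|\xi^{(k)}_0|^r\le B$ and, if $K=1$, $N/4\le\tau_1\le3N/4$. The innovation law is allowed to change. Let $\varepsilon_N^*$ be the infimum of the $\varepsilon>0$ for which some test rejects with probability at most $0.05$ whenever $K=0$, and at least $0.95$ whenever $K=1$ and $\|m_1-m_2\|\ge\varepsilon$. Then, as $N\to\infty$,
\[
\varepsilon_N^*\asymp N^{-\min(1/2,\ 1-p/r)} .
\]
\end{theorem}

In particular, for $p=1$ the parametric rate is available if and only if $r\ge2$.

\section{Algorithm}

The objective function depends only on the inner products
\[
G(s,t)=\langle\Phi_s,\Phi_t\rangle=\sum_{d\ge1}2^{-d}\exp\Big\{-\frac12\sum_{l=0}^{d-1}(X_{s-l}-X_{t-l})^2\Big\}.
\]
They satisfy $G(s,t)=\frac12e^{-(X_s-X_t)^2/2}\{1+G(s-1,t-1)\}$, with $G(s,t)=1$ when $s,t\le0$. Hence all of them, and their cumulative sums, are obtained in $O(N^2)$ operations without truncation. Dynamic programming (Jackson et al.\ 2005) then gives the exact minimizer in $O(N^2)$ further operations.

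By Bernstein's inequality for trigonometric polynomials, restricting $\lambda$ in \eqref{penalty} to $8N$ equally spaced frequencies changes $g_N$ by a bounded factor. The proofs are unaffected by such a factor, so the whole procedure costs $O(N^2)$ operations.

\section{Conclusion}

For linear processes with $\ell^p$ filters, change points can be counted exactly when the moment assumption exceeds order $p$ in the sense of \eqref{threshold}. Above this threshold, no further condition on invertibility, spectral smoothness or memory is needed. At the threshold, even deciding whether there is a change is impossible.

The results are asymptotic and concern a fixed number of changes. The exponents in the penalty were chosen to keep the proof short, and we make no claim about finite sample performance. We have not treated unknown segment means, nor the analogue of Theorem \ref{rate} for $1<p\le2$.

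\appendix
\section{Proofs}

Throughout, $C$ and $c$ are positive constants that do not depend on the sample size. The unit sequence at $j$ is $\delta_j$, and $*$ denotes convolution. For independent variables $\eta_j$, centered if $p>1$, we have
\begin{equation}\label{vbe}
E\Big|\sum_j\eta_j\Big|^p\le2\sum_jE|\eta_j|^p .
\end{equation}
This follows from subadditivity if $p\le1$, and is due to von Bahr and Esseen (1965) if $1<p\le2$. So the series \eqref{model} converge almost surely, and each $X^{(k)}$ is stationary and ergodic.

For $t$ in segment $k$, we have $\Phi_t(u)=\Phi_t^{(k)}(u)$ whenever $d\le t-\tau_{k-1}$. Therefore
\begin{equation}\label{junction}
\sum_{\tau_{k-1}<t\le\tau_k}\|\Phi_t-\Phi_t^{(k)}\|\le\sum_{j\ge1}2\cdot2^{-j/2}<5 .
\end{equation}
Write $m(t)=m_k$ on segment $k$, and put
\[
\Delta_N=\frac1N\max_I\Big\|\sum_{t\in I}\{\Phi_t-m(t)\}\Big\|,
\]
where $I$ ranges over the subintervals of $\{1,\ldots,N\}$.

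\subsection{Consistency above the threshold}

Lemmas \ref{variance}--\ref{calibration} use A1 and A2 only. When a single segment is considered, we drop $k$ from $a$ and $\xi$ and write
\[
v(n)=E\Big\|\frac1n\sum_{t=1}^n\Phi^{(k)}_t-m_k\Big\|^2,\qquad T(y)=E|\xi|^p\ind\{|\xi|>y\}.
\]
We also put $Q(n)=\sup_\lambda E|n^{-1}\sum_{t=1}^nX^{(k)}_te^{-it\lambda}|^2$ if $p=2$, and $Q(n)=0$ if $p<2$.

\begin{lemma}\label{variance}
$v(n)\le C\{n^{-c}+T(n^{1/8})^{1/2}+Q(n)^{1/2}\}$.
\end{lemma}

\begin{proof}
Fix $u$. Put $b=u*a$, $V=b*\xi$ and $w_j=|b_j|^{p/2}$. Both $\|u\|_1$ and $\|w\|_2$ have all moments under $\Lambda$. Let $\phi$ be the characteristic function of $\xi$. For a lag $h$, put $x_j=b_j$, $y_j=-b_{j+h}$, $\alpha_j=\phi(x_j)\phi(y_j)$ and $\beta_j=\phi(x_j+y_j)$. Then
\begin{equation}\label{vn}
v(n)=\int\sum_{|h|<n}\frac{n-|h|}{n^2}\,\Gamma_u(h)\,\Lambda(du),\qquad \Gamma_u(h)=\prod_j\beta_j-\prod_j\alpha_j .
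\end{equation}
Let $\iota=2-p$ if $p<2$, and $\iota=2$ if $p=2$. The function
\[
\omega(x)=\min(1,|x|)+\big\{E|\xi|^p\min(1,|x\xi|)^\iota\big\}^{1/2}
\]
is bounded and nondecreasing in $|x|$. We claim that, with $C$ independent of $u$ and $h$,
\begin{equation}\label{gamma}
|\Gamma_u(h)|\le\ind\{p=2\}\,|\Cov(V_0,V_h)|+C\sum_jw_jw_{j+h}\{\omega(b_j)+\omega(b_{j+h})\}.
\end{equation}

Note that $\beta_j-\alpha_j=E\{e^{ix_j\xi}-\phi(x_j)\}\{e^{iy_j\xi}-\phi(y_j)\}$. If $p<2$, then
\[
E|e^{ix\xi}-1|^2\le4E\min(1,|x\xi|)^2\le4|x|^p\omega(x)^2 .
\]
So \eqref{gamma} follows from the Cauchy--Schwarz inequality and $|\Gamma_u(h)|\le\sum_j|\beta_j-\alpha_j|$.

If $p=2$, let $\sigma^2=E\xi^2$. The $L^2$ norm of $e^{ix\xi}-1-ix\xi$ is at most $2|x|\omega(x)$. Hence
\[
|\beta_j-\alpha_j|\le\sigma^2|x_jy_j|,\qquad
|\beta_j-\alpha_j+\sigma^2x_jy_j|\le2\sigma|x_jy_j|\{\omega(x_j)+\omega(y_j)\}.
\]
For $0\le s\le1$ put $z_j(s)=\alpha_j+s(\beta_j-\alpha_j)$. Then $|z_j|\le1$ and $|1-z_j|\le C\{\omega(x_j)+\omega(y_j)\}$. For any finite set of indices,
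\[
\frac{d}{ds}\prod_jz_j=\Big(\prod_jz_j\Big)\sum_j(\beta_j-\alpha_j)+\sum_j(\beta_j-\alpha_j)(1-z_j)\prod_{l\ne j}z_l .
\]
Integrate over $s$ and let the set increase to $\mathbb Z$. Since $-\sigma^2\sum_jx_jy_j=\Cov(V_0,V_h)$, we obtain \eqref{gamma}.

We now average \eqref{gamma} over $h$. For $\delta>0$ we have $\sum_{|b_j|>\delta}w_j\le\delta^{-p/2}\|w\|_2^2$, and also $\sum_{|h|<n}w_{j+h}\le\sqrt{2n}\,\|w\|_2$. Separating the indices with $|b_j|\le\delta$ from the others gives
\[
\frac1n\sum_{|h|<n}\sum_jw_jw_{j+h}\,\omega(b_j)\le2\omega(\delta)\|w\|_2^2+C\delta^{-p/2}n^{-1/2}\|w\|_2^3 .
\]
The term with $\omega(b_{j+h})$ is the same by symmetry. Take $\delta=n^{-1/4}$. Then $\delta^{-p/2}n^{-1/2}\le n^{-1/4}$, and splitting the expectation at $|\xi|=n^{1/8}$ gives $\omega(\delta)\le Cn^{-c}+T(n^{1/8})^{1/2}$.

Finally, if $p=2$, the spectral density $f_V$ of $V$ is at most $\|u\|_1^2$ times that of $X^{(k)}$. So
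\[
\sum_{|h|<n}\frac{n-|h|}{n^2}\Cov(V_0,V_h)^2
=\iint\Big|\frac1n\sum_{t=1}^ne^{it(\lambda-\mu)}\Big|^2f_V(\lambda)f_V(\mu)\,d\lambda\,d\mu\le C\|u\|_1^4Q(n).
\]
The weights on the left sum to one, so the covariance term in \eqref{gamma} contributes at most $C\|u\|_1^2Q(n)^{1/2}$ to the integrand in \eqref{vn}. Integration over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{fisher}
$Q(n)\to0$, and $g_N\to0$ in probability.
\end{lemma}

\begin{proof}
Suppose first that some $X^{(k)}$ has an infinite second moment. Then $p<2$, so $Q=0$. The ergodic theorem gives $N^{-1}\sum X_t^2\to\infty$ in probability. For each $y>0$, the Cauchy--Schwarz inequality gives
\[
g_N\le\frac{(\sum|X_t|)^2}{N\sum X_t^2}\le\frac{2y^2N}{\sum X_t^2}+\frac2N\,\#\{t\le N:|X_t|>y\}.
\]
Let $N\to\infty$ and then $y\to\infty$.

Otherwise every $X^{(k)}$ has a finite second moment. So do the innovations, since $a_j\xi_{-j}$ is an independent summand of $X_0^{(k)}$, and they are centered by A1. For one segment, let $U_n=\sup_\lambda|n^{-1}\sum_{t=1}^nX_t^{(k)}e^{-it\lambda}|$. Expanding the square by lags, we have
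\[
E\sup_\lambda\Big|\sum_{t=1}^n\xi_te^{-it\lambda}\Big|^2\le n\sigma^2+2\sum_{h=1}^{n-1}E\Big|\sum_{t=1}^{n-h}\xi_t\xi_{t+h}\Big|\le3\sigma^2n^{3/2}.
\]
If $a=a'+a''$ with $a'$ finitely supported, then $(EU_n^2)^{1/2}\le\sqrt3\,\sigma\|a'\|_1n^{-1/4}+\sigma\|a''\|_2$. Hence $Q(n)\le EU_n^2\to0$. Cutting $\{1,\ldots,N\}$ into blocks of length $n$ gives
\[
\frac1NE\max_I\sup_\lambda\Big|\sum_{t\in I}X_t^{(k)}e^{-it\lambda}\Big|\le EU_n+\frac{2n}NE\max_{t\le N}|X_t^{(k)}|\le EU_n+CnN^{-1/2}.
\]
Let $N\to\infty$ and then $n\to\infty$. The maximal numerator in \eqref{penalty} is thus $o_p(N^2)$, while $N^{-1}\sum X_t^2$ has a positive limit in probability.
\end{proof}

\begin{lemma}\label{calibration}
For either choice of $\rho_N$ in Theorem \ref{positive}, under the corresponding moment condition, $C_N/N\to0$ and $N\Delta_N/C_N\to0$ in probability.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{fisher}. Let $\Delta_N^{(k)}$ be defined as $\Delta_N$, with $\Phi_t^{(k)}-m_k$ as summands. By \eqref{junction}, $\Delta_N\le\sum_k(\Delta_N^{(k)}+5/N)$. Fix $k$. Cutting into blocks of length $n\le N$ gives
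\[
E\Delta_N^{(k)}\le4n/N+v(n)^{1/2}.
\]
Let $n$ be the least integer with $n\ge N^{5/6}$ and $Q(n)\le(n/N)^4$. Since $Q$ tends to zero, $n=o(N)$. Also $n^{1/8}\ge N^{1/10}$, so Lemma \ref{variance} gives
\[
\Delta_N^{(k)}=O_p\{n/N+N^{-c}+T(N^{1/10})^{1/4}\}.
\]

We claim that $n/N=O_p(N^{-1/6}+g_N^{1/6})$. It suffices to consider those $N$ for which $l=n-1\ge N^{5/6}$. For them $p=2$ and $Q(l)>(l/N)^4$, so $lQ(l)\ge N^{1/6}$. Choose $\lambda$ attaining $Q(l)$, and put
\[
F=\frac1l\sum_{t=\tau_{k-1}+1}^{\tau_{k-1}+l}X_te^{-it\lambda}.
\]
For large $N$ this sum lies within segment $k$, so $E|F|^2=Q(l)$. It is a linear form in the innovations whose coefficients are at most $\|a\|_2l^{-1/2}=o(Q(l)^{1/2})$ in modulus. Its real or its imaginary part has variance at least $Q(l)/2$, and that part, once standardized, is asymptotically normal by Lindeberg's theorem. Hence $Q(l)=O_p(|F|^2)$. On the other hand, $l^2|F|^2\le4Ng_N\sum X_t^2=O_p(N^2g_N)$. It follows that $(l/N)^6<(l/N)^2Q(l)=O_p(g_N)$, which proves the claim.

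Now $g_N^{1/6}=o_p(g_N^{1/7})$ by Lemma \ref{fisher}, and $N^{-c}=o(\rho_N)$. Moreover,
\[
T(y)\le\sup_{x\ge y}\{x^p/\Psi(x)\}\ E\Psi(|\xi|)\ind\{|\xi|>y\},
\]
so $T(N^{1/10})^{1/4}=o(\rho_N)$ for both choices. Thus $\Delta_N=o_p(C_N/N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
For a partition $\mathcal T$ into $L+1$ intervals $I$, let $\bar m_I$ be the average of $m(t)$ over $I$, and put $b(\mathcal T)=\sum_I\sum_{t\in I}\|m(t)-\bar m_I\|^2$. Replacing $\Phi_t$ by $m(t)$ turns $R(\mathcal T)$ into $\sum_t\|m(t)\|^2-b(\mathcal T)$. All these vectors have norm at most one, so the replacement changes $R(\mathcal T)$ by at most $2(L+1)N\Delta_N$. Comparing the estimated partition $\hat{\mathcal T}$ with the true one, for which $b=0$, we get
\begin{equation}\label{basic}
b(\hat{\mathcal T})+(\hat K-K)C_N\le2(\hat K+K+2)N\Delta_N .
\end{equation}
If $\hat K>K$, then $C_N\le(4K+6)N\Delta_N$. By Lemma \ref{calibration}, it follows that $P(\hat K\le K)\to1$, and then \eqref{basic} gives $b(\hat{\mathcal T})=o_p(N)$. If no estimated change point is within distance $h$ of $\tau_k$, where $h$ is at most the shortest segment length, then $b(\hat{\mathcal T})\ge h\|m_k-m_{k+1}\|^2/2$. By A3, each $\tau_k$ therefore has an estimate within $o_p(N)$. Hence $P(\hat K=K)\to1$ and $\hat\tau_k-\tau_k=o_p(N)$. The average $\hat m_k$ of $\Phi_t$ over the $k$th estimated segment then tends to $m_k$ in probability.

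Since $N-R$ is the residual sum of squares, $\hat{\mathcal T}$ minimizes that sum among partitions with $\hat K$ change points. Suppose that $h=\hat\tau_k-\tau_k>0$. Moving $\hat\tau_k$ to $\tau_k$, with the fitted means held fixed, cannot reduce the sum. So the average $\bar\Phi$ over $(\tau_k,\tau_k+h]$ is at least as close to $\hat m_k$ as to $\hat m_{k+1}$. Outside an event of probability $o(1)$, this forces $\|\bar\Phi-m_{k+1}\|\ge\|m_k-m_{k+1}\|/4$. By \eqref{junction} and stationarity,
\[
\limsup_NP(\hat\tau_k-\tau_k\ge H)\le P\Big\{\sup_{h\ge H}\Big\|\frac1h\sum_{t=1}^h\Phi_t^{(k+1)}-m_{k+1}\Big\|+\frac5H\ge\frac{\|m_k-m_{k+1}\|}4\Big\}.
\]
The right side tends to zero as $H\to\infty$, by the pointwise ergodic theorem in a separable Hilbert space. Negative errors are treated in the same way, with backward averages of $\Phi^{(k)}_t$.
\end{proof}

\subsection{Impossibility at the threshold}

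In this subsection \eqref{threshold} fails. Call an innovation variable \emph{admissible} if it is the sum of a centered normal variable with variance at least one and an independent symmetric compound Poisson variable with bounded jumps. The second summand may be zero. Call a filter \emph{admissible} if it is regular and
\begin{itemize}
\item for $p<2$, it is supported on a finite subset of $\{0,1,\ldots\}$;
\item for $p=2$, it satisfies $|\tilde a|\equiv1$.
\end{itemize}
The first lemma shows that a small independent perturbation can turn admissible i.i.d.\ noise into an exact moving average with a changing coefficient. It is essential that $\theta$ does not depend on the length $n$.

\begin{lemma}\label{decomp}
Let $\xi$ be admissible and $\varepsilon>0$. For every sufficiently small $\theta>0$ there is a variable $\zeta$, the sum of $\xi$ and independent centered normal and Laplace variables, with $(1+\theta^2)E\zeta^2=E\xi^2+\varepsilon^2$ and the following property. Let $(\xi_t)$ and $(\zeta_t)$ be i.i.d.\ sequences with these laws. For every $n$ and all $\theta_0,\ldots,\theta_n\in\{-\theta,\theta\}$,
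\begin{equation}\label{ma}
(\zeta_t+\theta_t\zeta_{t-1})_{0\le t\le n}\ \overset d=\ (\xi_t+W_t)_{0\le t\le n}
\end{equation}
for a vector $W$ that is independent of $(\xi_t)$, has all moments, and satisfies $W\overset d=-W$.
\end{lemma}

\begin{proof}
Let the Laplace variable have density $h(x)=\frac\beta2e^{-\beta|x|}$ with $\beta=2/\varepsilon$, so that its variance is $\varepsilon^2/2$. The condition on $E\zeta^2$ determines the variance $s^2$ of the added normal variable, and $s^2\to\varepsilon^2/2$ as $\theta\to0$. It suffices to decompose, for every $n$, the vector
\[
A\zeta=(\zeta_1,\ \zeta_2+\theta_2\zeta_1,\ \ldots,\ \zeta_n+\theta_n\zeta_{n-1}),
\]
since we may then discard the first coordinate and relabel. We treat the normal part of $\zeta$ and the rest separately.

Let $s_0^2$ be the variance of the normal part of $\xi$. The normal part of $A\zeta$ has covariance $(s_0^2+s^2)AA^\top\succeq(s_0^2+s^2)(1-\theta)^2I\succeq s_0^2I$ when $\theta$ is small. So it is the sum of i.i.d.\ $N(0,s_0^2)$ noise and an independent normal vector.

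Let $\mu$ be the law of the compound Poisson part of $\xi$, with jump measure $\nu$ of total mass $|\nu|$. The signed measure
\[
\mu^-=e^{|\nu|}\sum_{j\ge0}(-1)^j\nu^{*j}/j!
\]
is the convolution inverse of $\mu$. Both $\mu$ and the total variation measure $|\mu^-|$ have all exponential moments. Put $g=h*\mu$. As $\det A=1$, the non-normal part of $A\zeta$ has density $f(y)=\prod_tg((A^{-1}y)_t)$. The function $F=f*(\mu^-)^{\otimes n}$ has integral one and satisfies $F*\mu^{\otimes n}=f$. It remains to show that $F\ge0$.

Fix $w\in\mathbb R^n$ and put $z=A^{-1}w$. Then
\[
F(w)=\int\prod_{t=1}^ng(z_t-e_t)\prod_{t=1}^n\mu^-(dx_t),\qquad e_0=0,\quad e_t=x_t-\theta_te_{t-1}.
\]
Integrating in the order $x_n,\ldots,x_1$ gives $F(w)=\psi_0(0)$, where $\psi_n\equiv1$, $\psi_{t-1}(e)=H_t(\theta_te)$ and
\[
H_t(y)=\iint h(z_t+y-x-x')\,\psi_t(x-y)\,\mu^-(dx)\,\mu(dx').
\]
By dominated convergence, we can choose $0<\delta\le1$ with
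\[
\iint e^{\beta(|x|+|x'|)}(e^{\delta|x|}-1)\,|\mu^-|(dx)\,\mu(dx')\le\tfrac12 .
\]
Put $C_0=\iint e^{\beta(|x|+|x'|)+|x|}\,|\mu^-|(dx)\mu(dx')$, and require $2(\beta+1)C_0\theta\le\delta$. We show by backward induction that $\psi_t>0$ and that $\log\psi_t$ is Lipschitz with constant $\delta$.

This holds for $t=n$. Assume it for $t$. If $\psi_t(x-y)$ is replaced by $\psi_t(-y)$ in $H_t(y)$, the measures $\mu^-$ and $\mu$ cancel, and the integral becomes $H^0(y)=h(z_t+y)\psi_t(-y)$. Since $\log h$ is Lipschitz with constant $\beta$, the choice of $\delta$ bounds the error of this replacement by $H^0(y)/2$. Thus $H_t\ge H^0/2>0$. The logarithm of the integrand of $H_t$ is Lipschitz in $y$ with constant $\beta+1$. So $H_t$ is locally Lipschitz, and $|H_t'|\le(\beta+1)C_0H^0\le2(\beta+1)C_0H_t$ almost everywhere. Therefore $\log\psi_{t-1}$ is Lipschitz with constant $2(\beta+1)C_0\theta\le\delta$, which completes the induction.

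Hence $F$ is a probability density, and \eqref{ma} follows. The characteristic function of $W$ is a ratio of two real characteristic functions, of which the denominator has no zero. So $W$ is symmetric. It has all moments because it is an independent summand of a vector that has them.
\end{proof}

The next lemma lets a stationary linear process add copies of $W$ at random times. Given an admissible $\xi$ with variance $\sigma^2$ and a number $0<\eta<1$, put
\begin{equation}\label{parameters}
\begin{aligned}
&\gamma=1,&&\varepsilon=\eta^{2/p},&&v=0,&&\text{if }p<2,\\
&\gamma=e^{-\eta},&&\varepsilon=\sqrt2\,\eta\gamma,&&v=(\sigma^2+\eta)(1-\gamma^2)-\varepsilon^2,&&\text{if }p=2 .
\end{aligned}
\end{equation}
Since $\sigma^2\ge1$ and $1-\gamma^2\ge2\eta\gamma^2$ in the second case, we have $v\ge1-\gamma^2$ in both. So $\xi^\circ=\gamma\xi+\sqrt v\,Z$, with $Z$ independent of $\xi$, is admissible.

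For a random vector $W=(W_0,\ldots,W_{L-1})$, extended by zero, define the shot noise
\[
\Pi_t=\sum_{s\in\mathbb Z}\sum_{l=1}^{\nu_s}W^{s,l}_{t+s},
\]
where the $\nu_s$ are Poisson with mean $1/(2L)$, the $W^{s,l}$ are copies of $W$, and all are independent. We call $(W^{s,l}_{t+s})_t$ a \emph{pulse}; it occupies the interval $I_s=[-s,L-1-s]$. Let
\begin{equation}\label{limit}
Y_t=\xi^\circ_t+\Pi_t+\ind\{p=2\}\,\Pi'_{-t},
\end{equation}
where $(\xi_t^\circ)$ is i.i.d., $\Pi'$ is a copy of $\Pi$, and the three processes are independent.

\begin{lemma}\label{shot}
Suppose that $W$ is symmetric, has fourth moments, and satisfies $E|\tilde W(\lambda)|^2=L\varepsilon^2$ for all $\lambda$. There are filters $b^{(n)}$ and symmetric compound Poisson variables $J_n$ with bounded jumps, independent of $\xi$, with the following properties.
\begin{itemize}
\item[(i)] The finite-dimensional laws of the linear process with filter $b^{(n)}$ and innovations distributed as $\xi+J_n$ converge to those of $Y$.
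\item[(ii)] $\limsup_n\|b^{(n)}-\delta_0\|_p^p\le2\eta$ and $\limsup_nE\Psi(|J_n|)\ind\{J_n\ne0\}\le C_\Psi\eta$, where $C_\Psi$ depends only on $\Psi$ and $p$.
\item[(iii)] If $p<2$, then $b^{(n)}-\delta_0$ has finite support in $[n,\infty)$. If $p=2$, then $b^{(n)}$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Part 1: construction.} Fix a realization $w^1,w^2,\ldots$ of independent copies of $W$ along which the empirical laws converge weakly to the law of $W$ and the averages of $\|w^l\|_2^4$ converge to $E\|W\|_2^4$. Then the lower empirical moments converge too, and $\max_{l\le M}\|w^l\|_2=o(M^{1/4})$.

Let $S\to\infty$ along a sequence on which $\Psi(S)/S^p$ is bounded. Put $M=\lceil S^p/(2\eta L)\rceil$ and $\alpha=1/(2LM)$, so that $\alpha S^p\to\eta$. Let $J=S\chi$, where $\chi$ is the sum of a Poisson$(\alpha)$ number of independent fair signs. The doubling condition gives $\Psi(jS)\le Cj^C\Psi(S)$ for integers $j\ge1$. So $E\Psi(|J|)\ind\{J\ne0\}\le C\alpha\Psi(S)$, which proves the second bound in (ii).

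For an integer $D>L$, define a real filter $b$ by
\[
u_l=\frac{\tilde w^l}{\gamma S},\qquad U(\lambda)=\sum_{l=1}^Mu_l(\lambda)e^{iD^l\lambda},\qquad
\tilde b=\begin{cases}1+U,&p<2,\\ \exp(U-\overline U),&p=2.\end{cases}
\]
The $M$ terms of $U$ use disjoint sets of positive lags. If $p<2$, Jensen's inequality gives
\[
\|b-\delta_0\|_p^p=S^{-p}\sum_{l\le M}\|w^l\|_p^p\longrightarrow\frac{E\|W\|_p^p}{2\eta L}\le\frac{\varepsilon^p}{2\eta}=\frac\eta2 .
\]
If $p=2$, then $|\tilde b|\equiv1$. The coefficients decay geometrically, because $\tilde b$ is the exponential of a Laurent polynomial in $e^{i\lambda}$. Also, uniformly in $\lambda$,
\begin{equation}\label{ul}
\sum_{l\le M}|u_l|^2\longrightarrow\frac{L\varepsilon^2}{2\eta L\gamma^2}=\eta,\qquad \max_{l\le M}|u_l|^2=o(1/S).
\end{equation}
As $|\tilde b-1|\le|U-\overline U|$, Parseval's identity gives $\limsup\|b-\delta_0\|_2^2\le2\eta$. This proves (ii), and (iii) holds once $D$ is large. We prove (i) by letting $D\to\infty$ and then $S\to\infty$, after which we take a diagonal sequence. Write $\xi'=\xi+J$.

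\emph{Part 2: the case $p<2$.} On a fixed finite set of times and for large $D$, the $M+1$ pieces of $b$ act on disjoint sets of innovations. The piece $\delta_0$ gives $\xi'$, which tends to $\xi$ in probability. The others give
\begin{equation}\label{pieces}
\sum_{l\le M}w^l*\chi^l+\frac1S\sum_{l\le M}w^l*\xi^l,
\end{equation}
where $\chi^l$ and $\xi^l$ are independent i.i.d.\ sequences with the laws of $\chi$ and $\xi$. The first sum is compound Poisson. For each of the finitely many relevant shifts $s$, its jumps have total rate $\alpha M=1/(2L)$ and follow the empirical law of the vectors $\pm(w^l_{t+s})_t$. So it converges in law to $\Pi$. The second sum has variance $O(M/S^2)=O(S^{p-2})\to0$.

\emph{Part 3: the case $p=2$.} For $|z|=1$ write $\exp(uz-\bar u/z)=\sum_{k\in\mathbb Z}j_k(u)z^k$. Then $|j_k(u)|$ is the modulus of the Bessel function of order $k$ at $2|u|$, so $|j_k(u)|\le|u|^{|k|}$. Also $\sum_k|j_k(u)|^2=1$ and, as $u\to0$,
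\[
j_0(u)=1-|u|^2+O(|u|^4),\qquad j_1(u)=u\{1+O(|u|^2)\},\qquad j_{-1}(u)=-\overline{j_1(u)} .
\]
For $\mathbf k\in\mathbb Z^M$, let $b^{\mathbf k}$ be the real filter with transfer function $\prod_lj_{k_l}(u_l)$. Then $b$ is the sum of the $b^{\mathbf k}$, each shifted by $\sum_lk_lD^l$. The filters $b^{\mathbf k}$ do not depend on $D$, and the exponential series shows that $\sum_{\mathbf k}\|b^{\mathbf k}\|_1<\infty$. As $D\to\infty$, the shifts of distinct $\mathbf k$ move infinitely far apart. By truncation in $\ell^1$, the finite-dimensional laws of $b*\xi'$ therefore tend to those of a sum of \emph{independent} linear processes, with filters $b^{\mathbf k}$ and innovations distributed as $\xi'$.

Now let $S\to\infty$. We have $E\xi'^2\to\sigma^2+\eta$ and $E\xi'^4=O(S^2)$. We group the terms by $|\mathbf k|=\sum_l|k_l|$.

For $\mathbf k=0$, the transfer function tends uniformly to $e^{-\eta}=\gamma$, by \eqref{ul}. This term converges in law to $\gamma\xi$.

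For $|\mathbf k|=1$, the transfer functions are $\gamma u_l\{1+o(1)\}$ and $-\gamma\bar u_l\{1+o(1)\}$, uniformly in $l$ and $\lambda$. Up to an error that vanishes in $L^2$, these terms give \eqref{pieces} and an independent time-reversed copy of it. The compound Poisson sums converge to $\Pi_t+\Pi'_{-t}$, as in Part 2. The remaining sums have uniformly small coefficients. By \eqref{ul} and Lyapunov's theorem they converge to Gaussian white noise with variance $2\eta\gamma^2\sigma^2$.

For $|\mathbf k|\ge2$, every coefficient is at most $\max_l\sup_\lambda|u_l|^2=o(1/S)$ in modulus. The squared moduli of all the transfer functions sum to one, so those in this group sum to $1-\gamma^2-2\eta\gamma^2+o(1)$, uniformly in $\lambda$. The fourth moments of the independent summands thus add up to $o(S^{-2})O(S^2)=o(1)$. By Lyapunov's theorem, this group converges to Gaussian white noise with variance $(\sigma^2+\eta)(1-\gamma^2-2\eta\gamma^2)$.

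The two Gaussian variances add up to $v$ in \eqref{parameters}. The limit is therefore \eqref{limit}.
\end{proof}

Write $P_N^{a,\xi}$ for the law of $N$ consecutive values of $a*\xi$, and let $d(a,a')=\|a-a'\|_p^{\min(1,p)}$, which is a complete metric on $\ell^p$. We need two facts about total variation.
\begin{itemize}
\item[(T1)] Suppose that random vectors in $\mathbb R^N$ converge in law, and that each is the sum of a normal vector with covariance at least $cI$ and an independent vector. Then they converge in total variation. Indeed, their characteristic functions are dominated by $e^{-c\|u\|_2^2/2}$, so their densities converge pointwise and Scheff\'e's lemma applies.
\item[(T2)] Let $a$ and $\xi$ be admissible, and let $J$ be symmetric and independent of $\xi$. For fixed $N$, $P_N^{a',\xi+J}\to P_N^{a,\xi}$ in total variation as $d(a',a)+E|J|^p\to0$. This follows from \eqref{vbe} and (T1), since the covariance of the normal part converges to a nonsingular matrix.
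\end{itemize}

Given $a$, $\theta$ and $\zeta$, let $P^\pm_{N,\tau}$ be the law of the sample with common innovations $\zeta$, filter $a*(\delta_0\pm\theta\delta_1)$ for $t\le\tau$, and filter $a*(\delta_0\mp\theta\delta_1)$ for $t>\tau$. Put
\[
\bar P_N=\frac1{2N}\sum_{\tau=0}^{N-1}\big(P^+_{N,\tau}+P^-_{N,\tau}\big).
\]

\begin{lemma}\label{imitate}
Let $a$ and $\xi$ be admissible and $\delta>0$. There are $0<\theta<1$ and a symmetric non-degenerate $\zeta$ with a finite exponential moment such that the following holds for all large $N$. There is an admissible pair $(a',\xi+J)$, with $J$ symmetric and independent of $\xi$, for which
\[
d(a',a)\le\delta,\qquad E\Psi(|J|)\ind\{J\ne0\}\le\delta,
\]
and $P_N^{a',\xi+J}(E)\ge(2e)^{-1}\bar P_N(E)-\delta$ for every Borel set $E\subset\mathbb R^N$.
\end{lemma}

\begin{proof}
\emph{Part 1: the pulse.} Convolution with $a$ is bounded on $\ell^p$. Fix $\eta$ so small that Lemma \ref{shot}(ii) gives the two displayed bounds, with $\delta/2$ in place of $\delta$, for $a'=a*b^{(n)}$, $J=J_n$ and large $n$. This choice does not depend on $W$, and it fixes $\varepsilon$ and $\xi^\circ$. Apply Lemma \ref{decomp} to $\xi^\circ$ and $\varepsilon$, with a small $\theta$ to be chosen below.

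Let $q>4$ be an even integer and $L=qN+1$. Put $\theta_t=(-1)^j\theta$ for $(j-1)N<t\le jN$, $j\in\mathbb Z$, and let $W=(W_0,\ldots,W_{qN})$ be given by \eqref{ma}. Comparing covariances in \eqref{ma}, we find that $EW_t^2=\varepsilon^2$, that $EW_tW_{t-1}=\theta_tE\zeta^2$, and that the other covariances vanish. Since $\sum_{t=1}^{qN}\theta_t=0$, we have $E|\tilde W|^2\equiv L\varepsilon^2$. So Lemma \ref{shot} applies. Let $Y$ be its limit process.

\emph{Part 2: one pulse imitates one change.} For $N\le s<(q-3)N$, the interval $I_s$ contains $[1-N,2N]$. Let $\Omega_s$ be the event that $\nu_s=1$ and that no other pulse, forward or reversed, meets $[1-N,2N]$. These events are disjoint. In each direction $(q+3)N$ shifts meet this interval, so
\begin{equation}\label{event}
P(\Omega_s)\ge\frac1{2L}e^{-1-3/q}.
\end{equation}
By \eqref{ma}, conditionally on $\Omega_s$ we may represent $Y$ as
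\[
Y_t=\ind\{t\in I_s\}(\zeta_t+\theta_{t+s}\zeta_{t-1})+V_t,
\]
where $V$ is independent of $(\zeta_t)$, vanishes on $[1-N,2N]$, and has $EV_t^2\le E(\xi^\circ)^2+\varepsilon^2$. The vector $((a*Y)_t)_{1\le t\le N}$ is then $A'\zeta+y$, for an $N\times\mathbb Z$ matrix $A'$ and an independent vector $y$ with $E\|y\|_2^2\le CNe^{-cN}$. We compare it with
\[
(A\zeta)_t=\sum_la_l(\zeta_{t-l}+\theta_{t+s}\zeta_{t-l-1}),\qquad1\le t\le N .
\]
As $s$ runs through $2N$ consecutive integers, the law of $A\zeta$ runs once through all the $P^\pm_{N,\tau}$, $0\le\tau<N$.

For each $l$, at most $|l|$ values of $t\in[1,N]$ have $\theta_{t+s-l}\ne\theta_{t+s}$. The entries of $A'-A$ therefore have absolute sum at most
\[
2\theta\sum_l|l||a_l|+CNe^{-cN}\le C\theta
\]
for large $N$. Here and in the rest of this part, $C$ depends only on $a$, $\xi$ and $\eta$. The matrix $A$ is within $\theta\|a\|_1$ in operator norm of convolution by $a$ restricted to $N$ rows. So for small $\theta$ the singular values of $A$ and $A'$ lie between $\min|\tilde a|/2$ and $2\|a\|_1$.

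Write $\zeta_t=Z_t+\zeta_t^*$ with independent summands, and condition on $\zeta^*$ and $y$. The two vectors become normal, with covariances $AA^\top$ and $A'A'^\top$ whose eigenvalues are bounded above and away from zero. With $\|\cdot\|_F$ the Frobenius norm, their Kullback--Leibler divergence is at most
\[
C\big\{\|A'A'^\top-AA^\top\|_F^2+\|(A'-A)\zeta^*+y\|_2^2\big\}.
\]
For large $N$, the expectation of this bound is at most $C\theta^2$. By Pinsker's inequality, the laws of $A'\zeta+y$ and $A\zeta$ are within $C\theta$ in total variation. There are $(q-4)N$ values of $s$, a multiple of $2N$. Summing over them and using \eqref{event}, we obtain
\[
P\{((a*Y)_t)_{1\le t\le N}\in E\}\ge\frac{(q-4)N}{2(qN+1)}e^{-1-3/q}\,\bar P_N(E)-C\theta .
\]
Choose $q$ large and $\theta$ small, both independently of $N$, so that the right side is at least $(2e)^{-1}\bar P_N(E)-\delta/2$.

\emph{Part 3: return to a linear process.} Fix such an $N$, and let $n\to\infty$ in Lemma \ref{shot}, with $a'=a*b^{(n)}$ and $J=J_n$. Then $P_N^{a',\xi+J}$ converges weakly to the law of $((a*Y)_t)_{1\le t\le N}$. For $p<2$ this holds because $a$ is finitely supported. For $p=2$ it holds because $a\in\ell^1$ and the variances are bounded.

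The convergence holds in total variation by (T1). Indeed, for $p=2$ the filter $a'$ maps standard Gaussian white noise to itself in law. For $p<2$ and large $n$, the pieces $a$ and $a'-a$ act on disjoint innovations, so the normal part has covariance at least $\min|\tilde a|^2I$.

A large $n$ now gives all three inequalities strictly. For $p=2$, the filter $a'$ is admissible. For $p<2$ its transfer function may have zeros. In that case replace $a'_j$ by $\varrho^ja'_j$ with $\varrho$ slightly less than one, which removes them. By (T1), the inequalities survive if $\varrho$ is close enough to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
For the $\theta$ and $\zeta$ of Lemma \ref{imitate} and each fixed $0<\kappa<1$, the laws $P^\pm_{N,\lfloor\kappa N\rfloor}$ come from regular one-change models. By dominated convergence,
\[
\bar P_N(E_N)=\frac12\int_0^1\big(P^+_{N,\lfloor\kappa N\rfloor}+P^-_{N,\lfloor\kappa N\rfloor}\big)(E_N)\,d\kappa\longrightarrow1 .
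\]
Start with $a^0=\delta_0$, $\xi^0=Z$, $N_0=0$ and $r_0=1$. At step $k\ge1$, apply Lemma \ref{imitate} to $(a^{k-1},\xi^{k-1})$ with $\delta=2^{-k-1}\min_{j<k}r_j$. We obtain $N_k>N_{k-1}$ and an admissible pair $(a^k,\xi^k)$, where $\xi^k=\xi^{k-1}+J^k$, such that
\[
P_{N_k}^{a^k,\xi^k}(E_{N_k})>\frac1{2e}-2^{-k}.
\]
By (T2), there is $r_k>0$ such that this inequality remains true for $(a',\xi^k+J)$ whenever $J$ is symmetric and independent of $\xi^k$, $d(a',a^k)\le r_k$ and $E|J|^p\le r_k$.

Take $Z,J^1,J^2,\ldots$ independent. The filters $a^k$ converge in $\ell^p$ to some $a$ with $d(a,\delta_0)\le1/2$. Since $P(J^k\ne0)\le2^{-k-1}$, the sum $\xi=Z+\sum_kJ^k$ has finitely many nonzero terms almost surely. It is symmetric and non-degenerate. The doubling condition gives $\Psi(x+y)\le C\{\Psi(x)+\Psi(y)\}$. Using this on the event $J^k\ne0$, we get
\[
E\Psi(|\xi^k|)\le(1+C2^{-k})\,E\Psi(|\xi^{k-1}|).
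\]
By Fatou's lemma, $E\Psi(|\xi|)<\infty$. Thus $a*\xi$ satisfies A1 and A2.

For each $k$, the choice of the tolerances and \eqref{vbe} give $d(a,a^k)\le r_k$ and $E|\xi-\xi^k|^p\le r_k$. Hence $P_{N_k}^{a,\xi}(E_{N_k})>(2e)^{-1}-2^{-k}$ for every $k$.

If $p<2$, the filter $a$ is causal. If $p\le1$, then also $\|a-\delta_0\|_1<1$, so $a$ has a causal, absolutely summable inverse. If $p=2$, then $|\tilde a^k|\equiv1$ for all $k$. So $|\tilde a|=1$ almost everywhere, and $a*\xi$ is uncorrelated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If \eqref{threshold} holds, Theorem \ref{positive} gives a consistent estimator on both classes. Suppose that it fails and that $\hat K$ is consistent on $\mathcal M_0(p,\Psi)$. Then $E_N=\{\hat K\ne0\}$ satisfies the hypothesis of Theorem \ref{negative}. The stationary process given there belongs to $\mathcal M_0(p,\Psi)$ and contradicts consistency.
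\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Under \eqref{threshold}, join the two samples, so that $N=2n$. The distance between the averages of $\Phi_t$ over the two halves is within $4\Delta_N$ of $\|m_1-m_2\|$. By Lemma \ref{calibration}, which does not use A3, rejecting when this distance exceeds $C_N/N$ is consistent.

If \eqref{threshold} fails, apply Lemma \ref{imitate} with $N=2n$ and keep the first $n$ coordinates. Let $P_n^\pm$ be the stationary laws with filters $a*(\delta_0\pm\theta\delta_1)$ and innovations $\zeta$. Each has weight at least $1/4$ in the marginal of $\bar P_N$. So $P'=P_n^{a',\xi+J}$ satisfies $P'(E)\ge(8e)^{-1}P_n^\pm(E)-\delta$ for all $E$. Integrating over sections gives
\[
(P'\otimes P')(E)\ge(8e)^{-2}(P_n^+\otimes P_n^-)(E)-2\delta .
\]
A consistent test rejects under $P_n^+\otimes P_n^-$ with probability tending to one. The induction in the proof of Theorem \ref{negative} then yields one process for which two independent samples are declared different with upper limiting probability at least $(8e)^{-2}$.
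\end{proof}

\subsection{The detection rate}

\begin{proof}[Proof of Theorem \ref{rate}]
\emph{Part 1: upper bound.} Consider one stationary segment, and let $\bar\Phi=n^{-1}\sum_{t=1}^n\Phi^{(k)}_t$. Since $p\le1$, we have $|e^{ix}-1|\le2|x|^p$ and $\int|u_l|^{2p}d\Lambda\le2^{-l}$. Replacing $\xi_j$ by an independent copy $\xi_j'$ therefore changes $\bar\Phi$ in norm by at most
\[
2w_j(|\xi_j|^p+|\xi_j'|^p),\qquad w_j=\frac1n\sum_{t=1}^n\sum_{l\ge0}2^{-l/2}|a_{t-l-j}|^p .
\]
Here $\sum_jw_j\le7$ and $\max_jw_j\le7/n$. Write $\bar\Phi-m_k=\sum_jD_j$, where the $D_j$ are the martingale differences for the filtration of the innovations. Then $\|D_j\|\le2w_j(|\xi_j|^p+E|\xi|^p)$.

For $1<s\le2$, martingale differences in a Hilbert space satisfy $E\|\sum D_j\|^s\le C_s\sum E\|D_j\|^s$, by the square function inequality (Burkholder 1988). With $s=\min(2,r/p)$ this gives $E\|\bar\Phi-m_k\|^s\le Cn^{1-s}$, uniformly over the class.

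Take $n=\lfloor N/4\rfloor$, and reject when the averages of $\Phi_t$ over the first $n$ and the last $n$ times differ in norm by more than $C'N^{-(1-1/s)}$. For large $C'$, Markov's inequality and \eqref{junction} show that this test meets both requirements with $\varepsilon=3C'N^{-(1-1/s)}$. Finally, $1-1/s=\min(1/2,1-p/r)$.

\emph{Part 2: lower bound for $r\ge2p$.} Compare standard Gaussian white noise with Gaussian white noise whose variance drops to $1-cN^{-1/2}$ at $\lfloor N/2\rfloor$. For small $c$, the total variation distance is at most $1/2$, so no test meets both requirements. The component $d=1$ of $\Lambda$ gives $\|m_1-m_2\|\ge c'N^{-1/2}$.

\emph{Part 3: lower bound for $p<r<2p$.} Put $S=cN^{1/r}$ and $f=S^p/(2N)$, so that $f\to0$ and $Nf\to\infty$. Let $W_1,\ldots,W_N$ be i.i.d., equal to $\pm1$ with probability $f/2$ each and to zero otherwise. Let $(\chi_t)$ be i.i.d., equal to $\pm1$ with probability $1/(4N)$ each and to zero otherwise. Take these and a standard Gaussian white noise $(Z_t)$ independent. Given $W$, consider the stationary process with
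\[
a=\delta_0+S^{-1}\sum_{j=1}^NW_j\delta_{N+j},\qquad \xi_t=Z_t+S\chi_t .
\]
For small $c$ and large $N$, $E|\xi_0|^r\le B$. Also $\|a\|_p^p\le2$ with probability tending to one. So a test of level $0.05$ rejects with probability at most $0.05+o(1)$ on average over $W$.

For $1\le t\le N$,
\[
X_t=Z_t+S\chi_t+\sum_{j=1}^NW_j\chi_{t-N-j}+\frac1S\sum_{j=1}^NW_jZ_{t-N-j}.
\]
Given $W$, the last term is normal and independent of the others. Its covariance matrix $\Sigma$ satisfies
\[
E\|\Sigma\|_F^2\le NS^{-4}\sum_hE\Big(\sum_jW_jW_{j+h}\Big)^2\le CNS^{-4}(Nf)^2=O(N^{1-(4-2p)/r}).
\]
This tends to zero because $r<2p\le4-2p$. The Kullback--Leibler divergence of $N(0,I+\Sigma)$ from $N(0,I)$ is at most $\|\Sigma\|_F^2/4$. So deleting the last term changes the averaged law by $o(1)$ in total variation.

Consider the event that $\chi_1=\cdots=\chi_N=0$ and exactly one of $\chi_{-1},\ldots,\chi_{1-2N}$, say $\chi_{-l}$, is nonzero. Its probability tends to $e^{-3/2}$, and $l$ is uniform given the event. Conditionally on this event and on $l$, and averaging over $W$, the modified observations are independent. They have the law of $Z+W_1$ for $N-l<t\le2N-l$, and the law of $Z$ otherwise. For a proportion $1/2+o(1)$ of the values of $l$, this is a one-change model with $N/4\le\tau_1\le3N/4$. It belongs to the class for large $N$, and
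\[
\|m_1-m_2\|^2\ge\tfrac12f^2\,E\{e^{-Z^2}(1-\cos Z)^2\}.
\]
Power $0.95$ against all these models would give $0.05\ge0.95\,e^{-3/2}/2-o(1)$, which is false. Hence $\varepsilon_N^*\ge c'f$ for large $N$, and $f\asymp N^{-(1-p/r)}$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Arlot, S., Celisse, A., and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. \emph{Journal of Machine Learning Research}, 20(162), 1--56.
\item Bickel, P. J., and B\"uhlmann, P. (1996). What is a linear process? \emph{Proceedings of the National Academy of Sciences}, 93, 12128--12131.
\item Bickel, P. J., and B\"uhlmann, P. (1997). Closure of linear processes. \emph{Journal of Theoretical Probability}, 10, 445--479.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 75--94.
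\item Casini, A., and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.
\item Davis, R. A., Lee, T. C. M., and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{Journal of the American Statistical Association}, 101, 223--239.
\item Fisher, R. A. (1929). Tests of significance in harmonic analysis. \emph{Proceedings of the Royal Society of London A}, 125, 54--59.
\item Garreau, D., and Arlot, S. (2018). Consistent change-point detection with kernels. \emph{Electronic Journal of Statistics}, 12, 4440--4486.
\item Guan, Z., and Chen, G. (2019). Nonparametric multiple change point detection for non-stationary time series. arXiv:1901.03036.
\item Jackson, B., Scargle, J. D., et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Processing Letters}, 12, 105--108.
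\item Khaleghi, A., and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. \emph{Theoretical Computer Science}, 620, 119--133.
\item Lavielle, M., and Lude\~na, C. (2000). The multiple change-points problem for the spectral distribution. \emph{Bernoulli}, 6, 845--869.
\item Lavielle, M., and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. \emph{Journal of Time Series Analysis}, 21, 33--59.
\item Li, M., Chen, Y., Wang, T., and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
\item McGonigle, E. T., and Cho, H. (2025). Nonparametric data segmentation in multivariate time series via joint characteristic functions. \emph{Biometrika}, 112.
\item Mosaferi, S., Safikhani, A., and Bai, P. (2025). Optimal change point detection and inference in the spectral density of general time series models. arXiv:2503.23211.
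\item Preuss, P., Puchstein, R., and Dette, H. (2015). Detection of multiple structural breaks in multivariate time series. \emph{Journal of the American Statistical Association}, 110, 654--668.
\item Ryabko, D. (2010). Discrimination between B-processes is impossible. \emph{Journal of Theoretical Probability}, 23, 565--575.
\item von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 299--303.
\end{list}

\end{document}
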